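# Limits of Convex Envelopes and Trust Regions for Low Rank Approximation on Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the block relaxation of Larsson and Olsson for low rank approximation with missing data, and its trust region strengthening with weight $\lambda$. For every fixed rank $r\ge2$ and every integer $m\ge2$ we construct a pattern with $O(\log m)$ observed entries. Near a generic rank $r$ matrix, its block constraints are equivalent to the existence of a rank $r$ completion. Nevertheless, for almost every sufficiently small perturbation of that matrix, no weight makes the relaxation exact. With hard rank constraints the gap decays precisely at the rate $\lambda^{-1/(m-1)}$. For $m\ge3$ and noise level $\varepsilon\to0$, the method started at the convex solution with non-decreasing weights needs $\Omega(\varepsilon^{2-m})$ iterations to halve its distance to the feasible set. The restriction $r\ge2$ is necessary, and the exponent $m$ cannot grow faster than exponentially in the number of observations.

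## 1 Introduction

Low rank models are a standard tool in structure from motion [1], where much of the measurement matrix $M$ is usually unobserved. A complete matrix is approximated optimally by truncating its singular value decomposition [2], whereas the problem with missing entries is NP-hard [3]. In [4] it was proposed to cover the observed entries with $K$ complete blocks $\mathcal P_i(X)$ and penalize the rank of each. For a known target rank $r$, Larsson and Olsson [5] consider, up to an additive constant,

$$f(X)=\sum_{i=1}^K g(\operatorname{rank}\mathcal P_i(X))+\|X-M\|^2,\qquad g(k)=\mu[k-r]_+, \tag{1}$$

where $\|X\|^2=\sum_i\|\mathcal P_i(X)\|_F^2$. We allow $0<\mu\le\infty$. The case $\mu=\infty$ is the hard constraint that $X$ belongs to

$$\mathcal V=\{X:\operatorname{rank}\mathcal P_i(X)\le r\text{ for all }i\}.$$

In [5] the convex envelope $\mathcal R_g(Y)+\|Y-Y_0\|_F^2$ of a single block term is computed and then strengthened with a weight $\lambda\ge0$. Applied to every block this gives

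$$F_\lambda(X)=G_\lambda(X)+\|X-M\|^2,\qquad G_\lambda(X)=\sum_{i=1}^K(1+\lambda)\mathcal R_{g/(1+\lambda)}(\mathcal P_i(X)). \tag{2}$$

The function $F_0$ is convex, and $F_\lambda$ increases pointwise to $f$. For positive weights the trust region method of [5] solves the convex problems

$$X_{t+1}\in\operatorname*{argmin}_X\;F_{\lambda_t}(X)+\lambda_t\|X-X_t\|^2. \tag{3}$$

We call $F_\lambda$ *exact* if $\min F_\lambda=\min f$. The strengthening was introduced to handle large noise. It is natural to expect that $F_0$ is exact for small noise, or at least that some finite $\lambda$ suffices.

Several results point in this direction. Carlsson [6] shows that a sufficiently large weight preserves global minimizers when the envelope is taken of the entire penalty. In (2), however, the envelopes are taken separately. Exact penalties for rank constraints are obtained in [7, 8] under calmness conditions. Cifuentes et al. [9] prove low noise exactness of semidefinite relaxations under a constraint qualification, which they note can fail for non-radical ideals. Ideals generated by collections of $2\times2$ minors can be non-radical [10], but there the defect lies at matrices with zero entries. General polynomial systems can have error bounds with exponentially large exponents [11]. To our knowledge it was not known whether such behavior can occur for block constraints at a *generic* low rank matrix.

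Our main contribution is to show that it can. For all $r,m\ge2$ we construct a pattern with $O(r^2\log m+r^3)$ entries and use all of its maximal complete blocks. Near a generic rank $r$ matrix $X^*$, the set $\mathcal V$ is a smooth manifold and consists exactly of the partial matrices with a rank $r$ completion. For almost every $M$ close to $X^*$ we prove the following.

- No $F_\lambda$ is exact, and no fixed point of (3) near $X^*$ lies in $\mathcal V$. The gap decays no faster than $\lambda^{-1/(m-1)}$, and this is the precise rate when $\mu=\infty$.
- Let $m\ge3$ and let the noise have size $\varepsilon\to0$ in a generic direction. Started at the convex solution, (3) needs $\Omega(\varepsilon^{2-m})$ steps to halve its distance to $\mathcal V$. This holds for every non-decreasing sequence of weights, however large.
- For fixed $r$ and suitable $m$, non-exactness persists if single blocks are replaced by the exact envelopes of all groups containing a small fixed fraction of the blocks.

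We also show that for $r=1$ and generic $X^*$ the convex relaxation is always exact at low noise. For fixed $r\ge2$ and $\mu=\infty$, our patterns attain the slowest possible low noise rate with $N$ observations, $\lambda^{-2^{-\Theta(N)}}$.

The patterns are designed for this purpose, and we do not claim that they arise in the image sequences of [5]. The results are local, with constants depending on the pattern, on $X^*$ and on $\mu$. The construction draws on three known ideas: cycles of invertible cells as obstructions to completion (see [12]), the use of group relations to produce singularities [13], and the classical fact that iterated commutators approach the identity to high order.

**Notation.** The variable $X$ ranges over the $N$ observed entries. The blocks cover these entries, and each has more than $r$ rows and columns. Distances between partial matrices refer to $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm of a vector. We write $\sigma_j$ for the $j$th singular value and $[x]_+=\max(x,0)$. Throughout, $X^*$ is a point whose blocks all have rank exactly $r$. The positive constants $c,C$ may change between occurrences, but never depend on $M$, $\lambda$ or $t$. By $\alpha\asymp\beta$ we mean $c\beta\le\alpha\le C\beta$. A statement holds for *generic* $X^*$ if it holds for the observed part of $UV^T$, where $U,V$ have $r$ columns and avoid the zero set of some nonzero polynomial.

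## 2 Properties of the Regularizer

The two lemmas in this section hold for every pattern. In each block fix an $r\times r$ pivot that is invertible at $X^*$. Let $S(X)$ be the vector of all entries of the resulting Schur complements. Near $X^*$,

$$|S(X)|\asymp\sum_{i=1}^K\sum_{j>r}\sigma_j(\mathcal P_i(X)). \tag{4}$$

Indeed, subtracting the Schur complement from the corner opposite the pivot gives a block of rank $r$. Conversely, the Schur complement is locally Lipschitz and vanishes on blocks of rank $r$.

**Lemma 1.** *The function $\lambda\mapsto G_\lambda(X)$ is concave and non-decreasing, and it vanishes if $X\in\mathcal V$. Furthermore $0\le G_\lambda\le(1+\lambda)G_0$, with equality on the right if $\mu=\infty$. Near $X^*$ we have $G_0\asymp|S|$.*

*Proof.* The description of a convex hull by convex combinations [14, §5] gives

$$(1+\lambda)\mathcal R_{g/(1+\lambda)}(Y)=\inf\big\{\mathbb E\,g(\operatorname{rank}Z)+(1+\lambda)\,\mathbb E\|Z-Y\|_F^2\big\},$$

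where $Z$ ranges over finitely supported random matrices with mean $Y$. No closure is needed: every matrix is an average of matrices of rank at most one, so the convex hull is finite and hence locally Lipschitz. This formula proves all claims except $G_0\asymp|S|$. Since $\mathcal R_g$ is locally Lipschitz and vanishes for rank at most $r$, (4) also gives $G_0\le C|S|$.

For the reverse bound let $Y$ be near a block $Y^*$ of $X^*$, and put $\kappa=\min(\sqrt\mu,\sigma_r(Y^*)/2)$. Then $\sigma_{r+1}(Y)\le\kappa\le\sigma_r(Y)$. Form $Y_0$ from $Y$ by replacing every $\sigma_j(Y)$, $j>r$, with $\kappa$. By [2], the minimum of $g(\operatorname{rank}Z)+\|Z-Y_0\|_F^2$ is $\sum_{j>r}\kappa^2$. The envelope has the same lower bound, so

$$\mathcal R_g(Y)\ge\sum_{j>r}\big(\kappa^2-(\kappa-\sigma_j(Y))^2\big)\ge\kappa\sum_{j>r}\sigma_j(Y).\qquad\square$$

A larger weight in (3) strengthens the regularizer but also restricts the step. The next lemma gives a bound on the progress that is independent of the weights.

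**Lemma 2.** *If $X_0$ minimizes $F_0$ and $0<\lambda_0\le\lambda_1\le\dots$, then the iterates (3) satisfy*

$$\|X_t-X_0\|^2\le t\,G_0(X_0).$$

*Proof.* For $\lambda>0$ put

$$E_\lambda(X)=\frac{F_\lambda(X)-\min F_0}{\lambda}=\frac{G_\lambda(X)-G_0(X)}{\lambda}+\frac{F_0(X)-\min F_0}{\lambda}.$$

By Lemma 1 both terms are non-negative and non-increasing in $\lambda$. Comparing $X_{t+1}$ with $X_t$ in (3) gives

$$\|X_{t+1}-X_t\|^2\le E_{\lambda_t}(X_t)-E_{\lambda_t}(X_{t+1})\le E_{\lambda_t}(X_t)-E_{\lambda_{t+1}}(X_{t+1}).$$

The squared steps therefore sum to at most $E_{\lambda_0}(X_0)$, which is at most $G_0(X_0)$ by Lemma 1. Now apply the Cauchy–Schwarz inequality. $\square$

## 3 Block Patterns of High Order

In this section we construct the patterns. The block constraints will reduce to $2r^2$ scalar equations in two $r\times r$ matrices $a,b$ near the identity. A rank $r$ completion requires $a=b=I$. All but one of the equations define a curve through this point, and the last vanishes to order $m$ along the curve.

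### 3.1 Commutator Words

Write $[x,x']=xx'(x'x)^{-1}$. The letters $a,b$ are commutator words of weight one. If $x,x'$ are commutator words, then so is $[x,x']$, and the weights add. Let $\hat w(A,B)$ be obtained from a word $w$ by replacing the letters with matrices $A,B$ and each commutator with the bracket $YY'-Y'Y$. We have

$$[x,x']-I=\big((x-I)(x'-I)-(x'-I)(x-I)\big)(x'x)^{-1}.$$

By induction, if $a=I+zA+O(z^2)$, $b=I+zB+O(z^2)$ and $w$ has weight $m$, then

$$w(a,b)=I+z^m\hat w(A,B)+O(z^{m+1}). \tag{5}$$

Let $A_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $B_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, padded with zeros to size $r\times r$.

**Lemma 3.** *For every $m\ge2$ there is a commutator word $w$ of weight $m$ with $\hat w(A_0,B_0)\ne0$. It can be computed with $O(\log m)$ commutators, starting with $[a,b]$.*

*Proof.* The bracket of any two of $A_0$, $B_0$, $A_0B_0$ is $\pm2$ times the third. Call $x$ good if $\hat x(A_0,B_0)$ is a nonzero multiple of $A_0B_0$. Then $[a,b]$ is good. If $x$ is good of weight $2j$, then

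$$[[x,a],[x,b]]\qquad\text{and}\qquad[[x,a],a]$$

are good of weights $2(2j+1)$ and $2(j+1)$. We reach an odd $j\ge3$ from $(j-1)/2$ and an even $j$ from $j-1$. This produces every even weight $m$ in $O(\log m)$ steps. For odd $m$ take $w=[x,a]$ with $x$ good of weight $m-1$. $\square$

### 3.2 The Observation Pattern

We first build a graph whose oriented edges are labelled by products of $a^{\pm1},b^{\pm1}$. Reversing an edge inverts its label. A vertex $0$ is joined to every other vertex by a *spoke* with label $1$. Initially the vertices are $0,\dots,4$, and besides the spokes there are edges $(1,2)$ and $(3,4)$, labelled $a$ and $b$.

A *move* $(p,l,q)$ takes existing edges $(p,l)$ and $(l,q)$, where $p,q$ are not adjacent. It adds the edge $(p,q)$, labelled by the product of their labels, and records the triangle $\{p,l,q\}$. From now on, triangle means recorded triangle.

Suppose that $(p,q)$ and $(p',q')$ have four distinct nonzero endpoints and labels $x,x'$. To multiply them we add three vertices $\alpha,\beta,\gamma$ with their spokes, and perform the moves

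$$\begin{gathered}(\alpha,0,p),\quad(\alpha,p,q),\quad(q,0,\beta),\quad(\alpha,q,\beta),\\(\beta,0,p'),\quad(\beta,p',q'),\quad(q',0,\gamma),\quad(\beta,q',\gamma),\quad(\alpha,\beta,\gamma).\end{gathered}$$

The first four copy $x$ to $(\alpha,\beta)$ and the next four copy $x'$ to $(\beta,\gamma)$. The output edge $(\alpha,\gamma)$ has label $xx'$. The output edges and the edges $(1,2)$, $(3,4)$ are pairwise vertex disjoint, so any two of them can be multiplied in turn. A commutator takes three multiplications. By Lemma 3 we obtain a graph of size $O(\log m)$ with four vertex disjoint edges labelled $a$, $b$, $ab$ and $w$.

To these four edges we assign $r^2-1$, $r^2-1$, $1$ and $1$ *tests*, respectively. The partial matrix is defined as follows.

- Each vertex $p$ has a class of $r$ rows. Each edge or triangle $J$ has a class of $r$ columns. The $r\times r$ cell $X_{p,J}$ is observed when $p\in J$.
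- Each test $\tau$ on an edge $(p,q)$ has one row and one column, each forming a class of its own. Row $\tau$ is observed in the column classes $0p$, $0q$ and $\tau$. Column $\tau$ is observed in the row classes $p$, $q$ and $\tau$.

Nothing else is observed, so $N=O(r^2\log m+r^3)$. We use the following blocks.

| Block | Row classes | Column classes |
|---|---|---|
| $\mathcal B_{pq}$, for each edge | $p,q$ | $pq$, the triangles containing it, the tests on it |
| $\mathcal C_{pq}$, for each tested edge | $0$, the tests on $pq$ | $0p,\ 0q$ |
| $\mathcal D_{\tau p}$, for each test and each endpoint $p$ of its edge | $p,\tau$ | $0p,\ \tau$ |

**Lemma 4.** *These blocks cover the observed entries. They are exactly the maximal complete submatrices with more than $r$ rows and more than $r$ columns.*

*Proof.* Every edge lies in a triangle, so all blocks have the required size. By inspection they are complete, they cover the observed entries, and none contains another.

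A complete submatrix of this size meets at least two row classes and two column classes. Suppose that it has no test row. Three vertices share at most one column class and non-adjacent vertices share none, so it lies in some $\mathcal B_{pq}$.

Suppose instead that it contains the row of a test $\tau$ on $(p,q)$. Its columns then lie in the classes $0p,0q,\tau$. Only row $\tau$ is observed in all three, so exactly two occur. Since the tested edges are vertex disjoint, the three possible pairs give submatrices of $\mathcal C_{pq}$, $\mathcal D_{\tau p}$ and $\mathcal D_{\tau q}$. $\square$

### 3.3 Evaluation of the Rank Constraints

For generic $X^*$ all observed $r\times r$ cells are invertible. Near such a point we define, for each oriented edge $(p,q)$ and each test $\tau$ on it,

$$T_{pq}=X_{p,pq}X_{q,pq}^{-1},\quad H_{pq}=T_{0p}T_{pq}T_{q0},\quad u_\tau^T=X_{\tau,0p}X_{0,0p}^{-1},\quad v_\tau=T_{0q}X_{q,\tau},$$

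with $T_{00}=I$. Reversing an edge inverts $T$ and $H$, and $H=I$ on the spokes. We set $a=H_{12}$ and $b=H_{34}$. If $U_p,U_\tau,V_\tau$ denote the corresponding rows of $U$ and $V$, then at $X^*$

$$T_{pq}=U_pU_q^{-1},\qquad H_{pq}=I,\qquad u_\tau^T=U_\tau U_0^{-1},\qquad v_\tau=U_0V_\tau^T. \tag{6}$$

Let $y'$ collect the entries of

$$X_{p,J}-T_{pl}X_{l,J},\qquad X_{q,J}-T_{ql}X_{l,J},\qquad H_{pq}-H_{pl}H_{lq} \tag{7}$$

for each move $(p,l,q)$ with triangle $J$, and of

$$X_{p,\tau}-T_{pq}X_{q,\tau},\qquad X_{\tau,0q}-u_\tau^TX_{0,0q},\qquad X_{\tau,\tau}-u_\tau^Tv_\tau \tag{8}$$

for each test. Let $\theta$ collect one of the two cells of each edge class, the matrices $T_{0p}$, the cells $X_{l,J}$ in (7), and all $u_\tau,v_\tau$.

**Lemma 5.** *The functions $(\theta,a,b,y')$ are analytic coordinates near $X^*$. In the ring of analytic germs at $X^*$, the entries of $S$ generate the same ideal as $y'$ together with*

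$$h_\tau=u_\tau^T\big(\omega_\tau(a,b)-I\big)v_\tau, \tag{9}$$

*where $\omega_\tau\in\{a,b,ab,w\}$ is the label of the edge tested by $\tau$.*

*Proof.* We describe the inverse of the coordinate map. The last expression in (7) determines every $H_{pq}$, in the order of the moves. Together with the spokes this gives every $T_{pq}$, and hence both cells of each edge class. The other expressions in (7) give the triangle classes. The definitions of $u_\tau,v_\tau$ and (8) give the test rows and columns. Each coordinate is used once and all steps are analytic.

For an edge $(p,q)$, the Schur complement of $\mathcal B_{pq}$ consists of $X_{p,J}-T_{pq}X_{q,J}$ for the column classes $J\ne pq$ of the block. Reversing the edge multiplies these by an invertible matrix. The triangle $J$ of a move $(p,l,q)$ occurs in three blocks. Two of them give the first two expressions in (7). Modulo these, the third gives

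$$(T_{pl}-T_{pq}T_{ql})X_{l,J}=T_{p0}\,(H_{pl}H_{lq}-H_{pq})\,T_{0q}T_{ql}X_{l,J},$$

which is the last expression in (7) up to invertible factors.

A test $\tau$ occurs in four blocks. The blocks $\mathcal B_{pq}$ and $\mathcal C_{pq}$ give the first two expressions in (8). Modulo these, $\mathcal D_{\tau q}$ gives $X_{\tau,\tau}-u_\tau^Tv_\tau$ and $\mathcal D_{\tau p}$ gives $X_{\tau,\tau}-u_\tau^TH_{pq}v_\tau$. Their difference is $u_\tau^T(H_{pq}-I)v_\tau$. Finally, induction over the moves shows that modulo $y'$ each $H_{pq}$ equals its label evaluated at $(a,b)$. $\square$

Write $a=I+A$ and $b=I+B$. The first $2r^2-1$ functions (9), those that test $a$, $b$ and $ab$, have the respective linear parts

$$u_\tau^TAv_\tau,\qquad u_\tau^TBv_\tau,\qquad u_\tau^T(A+B)v_\tau. \tag{10}$$

**Lemma 6.** *At a generic $X^*$ the forms (10) are linearly independent. Their common kernel is spanned by a pair $(A,B)$ such that $u_\tau^T\hat w(A,B)v_\tau\ne0$ for the last test $\tau$.*

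*Proof.* The forms make up a $(2r^2-1)\times2r^2$ matrix. Let $(A,B)$ be its vector of signed maximal minors. This vector spans the kernel if the forms are independent, and is zero otherwise. The claim is therefore that one polynomial in the test vectors, $u_\tau^T\hat w(A,B)v_\tau$, does not vanish. By (6) the test vectors are rational in $(U,V)$ and can take arbitrary values. It suffices to give one example.

Let $e_i$ be the standard basis vectors. For the tests on $a$, let $u_\tau v_\tau^T$ run through $(e_1+e_2)(e_1+e_2)^T$ and all $e_ie_j^T$ other than $e_1e_1^T,e_2e_2^T$. These force $A=\alpha A_0$ for a scalar $\alpha$. For the tests on $b$, use $(e_1+e_2)(e_1-e_2)^T$ and all $e_ie_j^T$ other than $e_1e_2^T,e_2e_1^T$. These force $B=\beta B_0$. The test $e_1(e_1-e_2)^T$ on $ab$ gives $\alpha=\beta$. The kernel is thus spanned by $(A_0,B_0)$. By Lemma 3 the last test can select a nonzero entry of $\hat w(A_0,B_0)$. $\square$

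**Theorem 1.** *Let $r,m\ge2$, and let $X^*$ be generic for the pattern above. There are analytic coordinates $(\theta,y,z)$ centered at $X^*$, with $z\in\mathbb R$, in which*

$$|S(X)|\asymp|y|+|z|^m. \tag{11}$$

*A partial matrix near $X^*$ lies in $\mathcal V$ if and only if it has a rank $r$ completion, and this completion is unique.*

*Proof.* Take $(A,B)$ from Lemma 6. Let $z$ be a linear form in $(a-I,b-I)$ with value $1$ at $(A,B)$. Let $y$ consist of $y'$ and the first $2r^2-1$ functions (9). By the inverse function theorem $(\theta,y,z)$ are coordinates, and we translate $\theta$ to vanish at $X^*$.

For every $\theta$, the point with $y'=0$ and $a=b=I$ has $y=0$ and $z=0$. On $\{y=0\}$ we therefore have

$$a=I+zA(\theta)+O(z^2),\qquad b=I+zB(\theta)+O(z^2),$$

where $(A(0),B(0))=(A,B)$. By (5) and Lemma 6, the last function (9) restricts on $\{y=0\}$ to $z^m$ times an analytic function that is nonzero at $X^*$. The ideal in Lemma 5 is thus generated by $y$ and $z^m$. Two finite generating sets of an ideal have comparable norms near $X^*$, which proves (11).

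If $X\in\mathcal V$ is near $X^*$, then $y=0$ and $z=0$, so every $H_{pq}=I$. Give row class $p$ the factor $T_{p0}$ and row $\tau$ the factor $u_\tau^T$. Give a column class $J$ the factor $T_{0p}X_{p,J}$, for any vertex $p$ observed in it. Since $T_{pq}=T_{p0}T_{0q}$ and $y'=0$, this does not depend on $p$, and the factors reproduce all observed entries.

Conversely, a rank $r$ completion implies $X\in\mathcal V$. In a factorization of it we can normalize the factor of vertex $0$ to $I$. This determines the factors of the spoke columns, then those of all rows, and then those of all columns. $\square$

## 4 Lower Bounds for the Trust Region Formulation

Fix a pattern and a point $X^*$ as in Theorem 1, and fix $\mu\in(0,\infty]$. Locally $\mathcal V$ is the hypersurface $z=0$ in the manifold $\mathcal W=\{y=0\}$. We identify points with their coordinates and write the data term on $\mathcal W$ as

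$$\psi(\theta,z)=\|X(\theta,0,z)-M\|^2.$$

For $M=X^*$ its Hessian at the origin is positive definite. We can therefore fix a small coordinate box on which $cI\preceq\nabla^2\psi\preceq CI$ for all $M$ near $X^*$. On this box we may also assume, by Lemma 1 and (11), that

$$c(|y|+|z|^m)\le G_\lambda\le C(1+\lambda)(|y|+|z|^m). \tag{12}$$

From now on $\|M-X^*\|<\delta$, where $\delta>0$ is sufficiently small and independent of $\lambda$. In particular $\delta^2<\mu$, and the ball of radius $4\delta$ about $X^*$ lies in the interior of the box.

By the implicit function theorem and strict convexity, $\psi$ has a unique critical point

$$P=(\theta_M,s(M))$$

in the box, and it depends analytically on $M$. For $M\in\mathcal W$ we have $s(M)=z(M)$. Hence $s(X^*)=0$ and $\nabla s(X^*)\ne0$, so **$s(M)\ne0$ for almost every $M$**. Moreover, if $M=X^*+\varepsilon E$ with $E$ outside a fixed hyperplane, then $|s(M)|/\varepsilon$ has a positive limit as $\varepsilon\to0$. This covers Gaussian $E$ with probability one.

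### 4.1 The Relaxation Gap

Comparison with $X^*$ shows that all global minimizers of $f$ and $F_\lambda$ lie within $2\delta$ of $X^*$. Since $f\ge\mu$ outside $\mathcal V$, the minimizer $\hat X$ of $f$ is the minimizer of $\psi(\theta,0)$. Write $s=s(M)$. The Hessian bounds give

$$cs^2\le c|\hat X-P|^2\le\psi(\hat X)-\psi(P)\le\psi(\theta_M,0)-\psi(P)\le Cs^2. \tag{13}$$

For $X=(\theta,y,z)$ within $2\delta$ of $X^*$, the data term differs from $\psi(\theta,z)$ by at most $C\delta|y|$. For small $\delta$ this is absorbed by the lower bound in (12), so

$$F_0(X)\ge\psi(\theta,z)+c|y|+c|z|^m. \tag{14}$$

**Theorem 2.** *In this setting suppose that $s=s(M)\ne0$. Then the following hold for every $\lambda\ge0$.*

*(i) No point of $\mathcal V$ within $2\delta$ of $X^*$ is a local minimizer of $F_\lambda$ or a fixed point of (3) with weight $\lambda$.*

*(ii) The gap satisfies*

$$\min f-\min F_\lambda\ \ge\ c\,s^2\min\Big\{1,\ \big((1+\lambda)|s|^{m-2}\big)^{-1/(m-1)}\Big\}. \tag{15}$$

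*If $\mu=\infty$, the reverse inequality holds with another constant.*

*Proof.* In both cases of (i), the point $\bar X\in\mathcal V$ would be a local minimizer of $F_\lambda(X)+\lambda\|X-\bar X\|^2$. By (12) and $m\ge2$, the restriction of this function to $\mathcal W$ is $\psi+O(\|X-\bar X\|^2)$. Thus $\nabla\psi(\bar X)=0$, so $\bar X=P$. This gives $s=0$, a contradiction.

For (ii), consider the point $(1-\eta)\hat X+\eta P$, $0\le\eta\le1$, formed in the coordinates of $\mathcal W$. Its $z$-coordinate is $\eta s$. Convexity of $\psi$, (12) and (13) give constants $c_1,C_1>0$ with

$$\min F_\lambda\le\psi(\hat X)-c_1\eta s^2+C_1(1+\lambda)\eta^m|s|^m.$$

Choose the largest $\eta\le1$ with $C_1(1+\lambda)\eta^{m-1}|s|^{m-2}\le c_1/2$. Since $\min f=\psi(\hat X)$, the gap is at least $c_1\eta s^2/2$. This proves (15).

Now let $\mu=\infty$ and let $(\theta,y,z)$ minimize $F_\lambda=F_0+\lambda G_0$. By (12) and (14),

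$$\min F_\lambda\ge\psi(\theta,z)+c(1+\lambda)|z|^m.$$

This is at least $\psi(P)$, so the gap is at most $Cs^2$ by (13). Furthermore $\partial_\theta\psi(\hat X)=0$ and $|\partial_z\psi(\hat X)|\le C|\hat X-P|\le C|s|$. Convexity gives $\psi(\theta,z)\ge\psi(\hat X)-C|s||z|$. The gap is therefore also at most

$$\max_{\zeta\ge0}\big(C|s|\zeta-c(1+\lambda)\zeta^m\big)\le C|s|^{m/(m-1)}(1+\lambda)^{-1/(m-1)}.$$

These two bounds give the reverse of (15). $\square$

Let $M=X^*+\varepsilon E$ as above. Then $\min f\le\varepsilon^2\|E\|^2$, so the gap remains a fixed fraction of the optimal value until $\lambda$ is of order $\varepsilon^{2-m}$. For $m\ge3$, less noise thus requires a larger weight for the same relative accuracy.

In [5] the center of the trust region is in practice updated inside the ADMM iterations. A fixed point of that variant satisfies the optimality conditions of the convex problem (3). It is therefore also covered by part (i).

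### 4.2 The Number of Iterations

**Theorem 3.** *In the setting of Theorem 2 let $m\ge3$, and let $X_0$ minimize $F_0$. Then*

$$\sigma_{r+1}(\mathcal P_i(X_0))\le C|s|^m\ \text{ for all }i,\qquad\operatorname{dist}(X_0,\mathcal V)\ge c|s|.$$

*For any weights $0<\lambda_0\le\lambda_1\le\dots$, the iterates (3) satisfy*

$$\operatorname{dist}(X_t,\mathcal V)>\tfrac12\operatorname{dist}(X_0,\mathcal V)\qquad\text{for all }t\le c|s|^{2-m}.$$

*Proof.* Write $X_0=(\theta,y,z)$. By (14), strong convexity and (12),

$$\psi(P)+c(z-s)^2+c|y|+c|z|^m\le F_0(X_0)\le F_0(P)\le\psi(P)+C|s|^m.$$

Hence $|y|+|z|^m\le C|s|^m$. This bounds the singular values by (4) and (11), and gives $G_0(X_0)\le C|s|^m$ by (12).

Since $m\ge3$ and $\delta$ is small, we also get $|z-s|\le C|s|^{m/2}\le|s|/2$. A nearest point of $\mathcal V$ lies within $4\delta$ of $X^*$ and has $z$-coordinate zero, so $\operatorname{dist}(X_0,\mathcal V)\ge c|s|$. By Lemma 2, $\|X_t-X_0\|^2\le Ct|s|^m$. This is less than $\frac14\operatorname{dist}(X_0,\mathcal V)^2$ when $t\le c|s|^{2-m}$. $\square$

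The blocks of the convex solution thus have rank $r$ up to an error of order $\varepsilon^m$, while its distance to $\mathcal V$ is of order $\varepsilon$. The trailing singular values of the blocks can greatly understate the distance to a feasible point.

### 4.3 Extending the Bound to Other Regularizers

The proofs of Theorem 2(i) and of (15) use only that the regularizer is non-negative and satisfies the upper bound (12) on $\mathcal W$. They therefore apply to $(1+\lambda)G$ whenever $G$ is a sum of non-negative, locally Lipschitz block penalties that vanish for rank at most $r$. The truncated nuclear norm [15] is an example.

A more substantial strengthening is to compute the exact envelope of the sum of several terms of (1). After subtracting the data terms, the envelope for a group $\Gamma$ of blocks leaves a regularizer $\phi_\Gamma$. As in Lemma 1, it is non-negative, locally Lipschitz, and zero whenever all blocks in $\Gamma$ have rank at most $r$. We call any function with these three properties a *penalty for $\Gamma$*.

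Let $w_1=[a,b]$ and $w_{j+1}=[[w_j,a],[w_j,b]]$. The weight of $w_j$ is $m_j=2^{j+1}-2$, and Lemma 3 produces $w=w_k$ when $m=m_k$. The resulting pattern has $K=O(k+r^2)$ blocks.

**Theorem 4.** *In the setting of Theorem 2 let $m=m_k$ and $1\le n\le k$. Let $G$ be a finite sum of penalties for groups of at most $k-n$ blocks. Then for no $\lambda\ge0$ does*

$$(1+\lambda)G(X)+\|X-M\|^2$$

*have a local minimizer in $\mathcal V$ within $2\delta$ of $X^*$. Its gap satisfies (15) with $m$ replaced by $m_n$ and with $c$ depending also on $G$.*

*Proof.* It suffices to show that $G\le C|z|^{m_n}$ on $\mathcal W$. Consider the $k-n+1$ output edges labelled $w_n,\dots,w_k$. Any group $\Gamma$ occurring in $G$ omits the block $\mathcal B_{pq}$ of one of them, say the one labelled $w_j$.

Given $X\in\mathcal W$, define $X'$ in the coordinates of Lemma 5 by changing only the component $H_{pq}-H_{pl}H_{lq}$ of the move that creates this edge. We change it from $0$ to $I-w_j(a,b)$. By (5), $\|X'-X\|\le C|z|^{m_j}$. The box may be taken small enough that $X'$ is always defined.

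At $X'$ we have $H_{pq}=I$. The later multiplications start from this edge and the edges labelled $a,b$, so $H=I$ also on the output edges for $w_{j+1},\dots,w_k$. The last test is thus satisfied, and the other tests are unchanged. By the computation in Lemma 5, every block except possibly $\mathcal B_{pq}$ has rank $r$. Hence $\phi_\Gamma(X')=0$, and Lipschitz continuity gives $\phi_\Gamma(X)\le C|z|^{m_j}\le C|z|^{m_n}$. $\square$

For fixed $r$ and $n=\lceil k/2\rceil$, the groups may contain a fixed fraction of all blocks while $m_n$ is still exponential in $K$.

## 5 Sharpness of the Construction

We now return to arbitrary patterns.

### 5.1 Comparison to Regular Patterns

The next result is the analogue for (2) of the constraint qualification argument in [9]. Under its hypotheses, at low noise either the convex relaxation is already exact or almost surely no weight gives exactness.

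**Theorem 5.** *Suppose that near $X^*$ the set $\mathcal V$ is a smooth manifold on which the Jacobian $S'$ has constant rank.*

*(i) If $\ker S'(X^*)$ is the tangent space of $\mathcal V$, then $F_0$ is exact for all $M$ near $X^*$.*

*(ii) Otherwise, for almost every $M$ near $X^*$, no $F_\lambda$ is exact.*

*If $r=1$ and $X^*$ has no zero entries, then the hypothesis and case (i) hold for every pattern.*

*Proof.* Let $\|M-X^*\|<\delta$ with $\delta$ small. As before, all minimizers lie within $2\delta$ of $X^*$, and those of $f$ lie in $\mathcal V$. Thus $F_\lambda$ is exact precisely when it has a global minimizer in $\mathcal V$.

In case (i), $S'$ is uniformly injective on the nearby normal spaces of $\mathcal V$. Hence $G_0(X)\ge c\operatorname{dist}(X,\mathcal V)$ by Lemma 1. Moving a minimizer $X$ of $F_0$ to a nearest point of $\mathcal V$ removes this term and increases the data term by at most $C\delta\operatorname{dist}(X,\mathcal V)$. For small $\delta$ this forces $X\in\mathcal V$.

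In case (ii), suppose that $X\in\mathcal V$ minimizes some $F_\lambda$. For $Z\in\ker S'(X)$ we have $G_\lambda(X+\eta Z)=O(\eta^2)$, so $M-X\perp\ker S'(X)$. The kernel contains the tangent space strictly. The possible pairs $(X,M-X)$ therefore lie in a smooth vector bundle of dimension less than $N$, which does not depend on $\lambda$. Its image under addition has measure zero.

For $r=1$ use the coordinates $\xi_{ij}=\log(X_{ij}/X^*_{ij})$. Each entry of $S$ is a non-vanishing analytic function times a linear form $\xi_{ij}+\xi_{kl}-\xi_{il}-\xi_{kj}$. In these coordinates $\mathcal V$ is a linear subspace, and it equals $\ker S'$ at each of its points. $\square$

The assumption $r\ge2$ in Theorem 1 is therefore necessary.

### 5.2 Comparison to the General Rate

We use the following result of Kurdyka and Spodzieja [16, Corollary 6]. If $\Phi$ is a polynomial map of degree $d$ on $\mathbb R^N$, then near any of its zeros

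$$|\Phi(X)|\ge c\operatorname{dist}(X,\Phi^{-1}(0))^{d(6d-3)^{N-1}}.$$

**Theorem 6.** *Let $\mu=\infty$ and $\bar m=(r+1)(6r+3)^{N-1}$. For every pattern, all $M$ near $X^*$ and all $\lambda\ge0$,*

$$\min f-\min F_\lambda\le C(1+\lambda)^{-1/(\bar m-1)}.$$

*Proof.* Let $\Phi$ consist of all minors of order $r+1$ of the blocks. Its zero set is $\mathcal V$, and $|\Phi|\le C|S|$ near $X^*$ by (4). Let $X$ minimize $F_\lambda$ and put $\zeta=\operatorname{dist}(X,\mathcal V)$. By Lemma 1 and the cited inequality, $G_\lambda(X)\ge c(1+\lambda)\zeta^{\bar m}$. A nearest point of $\mathcal V$ shows that $\min f\le\|X-M\|^2+C\zeta$. The gap is thus at most $C\zeta-c(1+\lambda)\zeta^{\bar m}$, and maximizing over $\zeta$ gives the claim. $\square$

For fixed $r\ge2$ we have $\bar m=2^{O(N)}$, while Theorems 1 and 2 attain $m=2^{\Omega(N)}$. With hard constraints, the slowest low noise rate over patterns with at most $N$ observations is therefore $\lambda^{-2^{-\Theta(N)}}$. It is attained at generic ground truths and for almost all sufficiently small noise.
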